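# A short proof of the outer approximation theorems for nonsmooth convex mixed integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Ali showed that a convex mixed-integer nonlinear program (MINLP) with non-differentiable data is equivalent to a master program built from KKT subgradients, and that the associated outer approximation algorithm terminates finitely. We give a simpler proof of both results, under the same hypotheses and for every choice of KKT subgradients. Three substitutions in one subgradient inequality produce the multipliers and the cuts. One more inequality shows that the cuts are exact, for feasible and infeasible subproblems alike. No KKT theorem, subdifferential calculus or extension theorem for partial subgradients is used.

**Keywords:** Convex MINLP · outer approximation · subgradient · perturbation function

## 1. Introduction

Decision problems that couple continuous quantities with discrete choices lead to mixed-integer nonlinear programs. Let $f,g_1,\dots,g_m:\mathbb R^n\times\mathbb R^p\to\mathbb R$ be convex, let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $Y\subset\mathbb R^p$ be a nonempty set of discrete assignments. We consider

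$$
{\rm (P)}\quad\begin{cases}\text{minimize} & f(x,y)\\ \text{subject to} & g_i(x,y)\le 0,\quad i=1,\dots,m,\\ & x\in X,\ y\in Y.\end{cases}\tag{1.1}
$$

None of the functions is assumed differentiable.

Outer approximation solves (P) by alternating between a convex subproblem, in which $y$ is fixed, and a master program, which collects linearizations at the subproblem solutions. Duran and Grossmann [3] introduced the method for problems linear in $y$. Fletcher and Leyffer [5] extended it to general smooth convex data and simplified the termination proof; see also Bonami et al. [1]. For nonsmooth data, Eronen, Mäkelä and Westerlund [4] observed that the subgradients must be chosen with regard to the KKT conditions. Wei and Ali treated partially differentiable data in [11] and problem (P) in [10]. The main results of [10] are the equivalence of (P) with a master program (Theorem 3.5 there) and finite termination (Theorem 3.6 there).

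Later, Delfino and de Oliveira [2] combined the method with bundle techniques. Lubin et al. [6] isolated the property of the cuts that forces termination and obtained it for smooth and conic data. In 2026, Tamm and Kronqvist [9] studied the role of constraint qualifications in the smooth case, and Wei, Liu and Zeng [12] analysed a nonsmooth variant with rescaled cuts.

The closest proofs are those of [10] and [12], and they follow one route. They invoke the nonsmooth KKT theorem and the sum rule, compute the subdifferential of $\max\{g_i,0\}$, and use a separate theorem to extend each subgradient in $x$ to a subgradient in $(x,y)$. They then prove one result for feasible subproblems and another for infeasible ones, and finish with a case analysis of the last iteration. Here the construction of the cuts is replaced by three substitutions in inequality (2.2), the two results on subproblems by inequality (5.1), and the final case analysis disappears.

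The tools are classical, and our contribution is their use to shorten this proof. Translating the argument of each function separately is a device from Rockafellar's duality theory [8, Section 30]. Proposition 2.2 is a known type of optimality condition for convex composite functions; see [7] for chain rules derived from value functions. Composite penalty objectives already appear in outer approximation in [5]. The argument that no assignment is visited twice is that of [3, 5], in essentially the form of [6, Section 2].

Section 2 contains the convex analysis. Section 3 states the reformulation and the algorithm, and Section 4 concludes. The three theorems of Section 3 are proved in the appendix, Section 5.

## 2. Preliminaries

A function $V:\mathbb R^r\to[-\infty,+\infty]$ is convex if its epigraph is convex. If $V(\bar w)$ is finite, the set of subgradients at $\bar w$ is

$$
\partial V(\bar w):=\{a: V(w)\ge V(\bar w)+\langle a,w-\bar w\rangle\ \text{ for all } w\}.
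$$

The normal cone to $X$ at $\bar x\in X$ is $N(X,\bar x):=\{\gamma:\langle\gamma,x-\bar x\rangle\le0\text{ for all }x\in X\}$. Real-valued convex functions on $\mathbb R^r$ are continuous, and minimizing a jointly convex function in one variable over a convex set leaves a convex function of the other.

We also need the textbook fact that subgradients exist (cf. [8, Theorem 23.4]).

**Proposition 2.1.** *If $V$ is convex, $V(\bar w)$ is finite and $V<+\infty$ near $\bar w$, then $\partial V(\bar w)\neq\emptyset$.*

**Proof.** A convex set has a supporting hyperplane at each boundary point. So there is $(a,b)\ne0$ with $b\,(t-V(\bar w))\ge\langle a,w-\bar w\rangle$ for all $(w,t)$ in the epigraph. Taking $w=\bar w$ gives $b\ge0$. If $b=0$, the points $w$ near $\bar w$ force $a=0$. Hence $b>0$ and $a/b\in\partial V(\bar w)$. $\Box$

The next proposition supplies all the cuts used in the paper.

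**Proposition 2.2.** *Let $C\subset\mathbb R^q$ be convex. For $i=0,\dots,m$, let $h_i:\mathbb R^q\to\mathbb R$ be convex and let $\varphi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex and nondecreasing. Suppose there is $\hat z\in C$ such that each $\varphi_i$ is finite near $h_i(\hat z)$. If $\bar z$ solves*

$$
\mu:=\min_{z\in C}\ \sum_{i=0}^m\varphi_i(h_i(z)),\tag{2.1}
$$

*then there are $\lambda_0,\dots,\lambda_m\ge0$ and $d_0,\dots,d_m\in\mathbb R^q$ such that*

- **(K1)** $\lambda_i\in\partial\varphi_i(h_i(\bar z))$ *for all $i$;*
- **(K2)** $d_i\in\partial h_i(\bar z)$ *for all $i$;*
- **(K3)** $\sum_i\lambda_i\langle d_i,z-\bar z\rangle\ge0$ *for all $z\in C$.*

**Proof.** Shift the argument and the value of each $h_i$ independently, and put

$$
V(u,s):=\inf_{z\in C}\ \sum_i\varphi_i\big(h_i(z+u_i)+s_i\big),\qquad u_i\in\mathbb R^q,\ s_i\in\mathbb R .
$$

The sum is convex in $(z,u,s)$ because each $\varphi_i$ is convex and nondecreasing, so $V$ is convex. The choice $z=\hat z$ shows that $V<+\infty$ near the origin. The value $V(0,0)=\mu$ is attained and is therefore finite. By Proposition 2.1, $V$ has a subgradient $(a,\lambda)$ at the origin. Thus, for all $z\in C$ and all $u,s$,

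$$
\sum_i\varphi_i\big(h_i(z+u_i)+s_i\big)\ \ge\ \mu+\sum_i\big(\langle a_i,u_i\rangle+\lambda_is_i\big).\tag{2.2}
$$

We make three substitutions in (2.2). Shifts that are not mentioned are zero.

1. Take $z=\bar z$ and let a single $s_i$ vary. The other terms cancel, which gives (K1). Taking $s_i=-1$ and using the monotonicity of $\varphi_i$ gives $\lambda_i\ge0$.

2. Fix $i$ and $w\in\mathbb R^q$. Take $z=\bar z$, $u_i=w-\bar z$ and $s_i=h_i(\bar z)-h_i(w)$. The left side equals $\mu$, so
$$\lambda_i\big(h_i(w)-h_i(\bar z)\big)\ge\langle a_i,w-\bar z\rangle\quad\text{for all } w.$$
If $\lambda_i>0$, set $d_i:=a_i/\lambda_i$. If $\lambda_i=0$, this inequality forces $a_i=0$, and we take any $d_i\in\partial h_i(\bar z)$, which exists by Proposition 2.1. In both cases (K2) holds and $a_i=\lambda_id_i$.

3. Take any $z\in C$ and $u_i=\bar z-z$ for every $i$. The left side again equals $\mu$, so $\sum_i\langle a_i,z-\bar z\rangle\ge0$. This is (K3). $\Box$

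## 3. Main Results

We first write both kinds of subproblem in the form (2.1), and then state the reformulation and the algorithm. Throughout, $z=(x,y)$, $h_0:=f$ and $h_i:=g_i$ for $i\ge1$.

### 3.1. An outline of the method

For $y\in Y$, consider the subproblem

$$
P^y:\qquad \text{minimize } f(x,y)\quad\text{subject to}\quad x\in X,\ \ g_i(x,y)\le0\ \ (i=1,\dots,m).
$$

Let $v(y)$ be its optimal value, with $v(y)=+\infty$ if it is infeasible. The optimal value of (P) is $\rho:=\inf_{y\in Y}v(y)$. As in [10], we assume Slater's condition.

**Assumption (A1).** *Whenever $P^y$ is feasible, some $\hat x\in X$ satisfies $g_i(\hat x,y)<0$ for all $i$.*

If $P^y$ is infeasible, choose any $J\subset\{1,\dots,m\}$ such that some $\hat x\in X$ satisfies $g_i(\hat x,y)<0$ for all $i\in J$. The empty set always qualifies. With $J^\perp:=\{1,\dots,m\}\setminus J$, consider instead

$$
F^y:\qquad \text{minimize }\sum_{i\in J^\perp}\max\{g_i(x,y),0\}\quad\text{subject to}\quad x\in X,\ \ g_i(x,y)\le0\ \ (i\in J).
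$$

By *the subproblem at $y$* we mean $P^y$ if it is feasible and $F^y$ otherwise. It has a solution by compactness. The optimal value of $F^y$ is positive, since a solution of value zero would be feasible for $P^y$.

The subproblem at $y$ is problem (2.1) with $C=X\times\{y\}$ and the following functions $\varphi_i$.

| Role of $h_i$ | $\varphi_i(t)$ | $\lambda\in\partial\varphi_i(t)$ means |
|---|---|---|
| $f$ in $P^y$ | $t$ | $\lambda=1$ |
| $f$ in $F^y$ | $0$ | $\lambda=0$ |
| constraint of $P^y$ or $F^y$ | $0$ for $t\le0$, $+\infty$ for $t>0$ | $t\le 0,\ \lambda\ge0,\ \lambda t=0$ |
| $g_i$ with $i\in J^\perp$ in $F^y$ | $\max\{t,0\}$ | $\lambda=0$ if $t<0$; $\lambda\in[0,1]$ if $t=0$; $\lambda=1$ if $t>0$ |

Let $\bar x$ solve the subproblem at $\bar y$, and put $\bar z:=(\bar x,\bar y)$. We call any $(\lambda_i,d_i)_{i=0}^m$ satisfying (K1)–(K3) *KKT data* at $\bar z$.

These are exactly the multipliers and subgradients of [10, (3.5)–(3.8) and (3.15)–(3.16)]. Indeed, write $d_0=(\alpha,\beta)$ and $d_i=(\xi_i,\eta_i)$. The last column of the table lists the conditions imposed there on the multipliers. Condition (K2) says that the $d_i$ are subgradients in both variables, so that $\alpha$ and $\xi_i$ are subgradients in $x$. Condition (K3) reads

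$$
-\lambda_0\alpha-\sum_{i=1}^m\lambda_i\xi_i\in N(X,\bar x).
$$

For $F^{\bar y}$ the vector $d_0$ plays no role.

Given KKT data, put $\ell_i(z):=h_i(\bar z)+\langle d_i,z-\bar z\rangle$. The associated *block of cuts at $\bar y$* is the following system in $(x,y,\theta)$, where $\theta\in\mathbb R$:

$$
\begin{cases}\ell_i(x,y)\le0, & i=1,\dots,m,\\ \ell_0(x,y)\le\theta, & \text{included only if $P^{\bar y}$ is feasible.}\end{cases}\tag{3.1}
$$

**Theorem 3.1.** *Assume (A1), and let $\bar x$ be any solution of the subproblem at $\bar y\in Y$. Then KKT data exist at $(\bar x,\bar y)$. For every choice of such data, the block (3.1) has two properties.*

1. *(Validity) If $(x,y)$ is feasible for (P), then $(x,y,f(x,y))$ satisfies (3.1).*
2. *(Exactness) If $x\in X$ and $(x,\bar y,\theta)$ satisfies (3.1), then $\theta\ge v(\bar y)$. In particular, no such point exists when $P^{\bar y}$ is infeasible.*

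Now take any family $\mathcal B$ of blocks that contains at least one block at each point of $Y$. The master program is

$$
{\rm (MP)}\quad\begin{cases}\text{minimize}&\theta\\ \text{subject to}&(x,y,\theta)\text{ satisfies every block in }\mathcal B,\\ &x\in X,\ y\in Y.\end{cases}\tag{3.2}
$$

The following is [10, Theorem 3.5]. The set $Y$ may be infinite, and optimal values are understood as infima.

**Theorem 3.2.** *Under (A1), the optimal values of (P) and (MP) coincide. If $(x^*,y^*)$ solves (P), then $(x^*,y^*,f(x^*,y^*))$ solves (MP).*

**Remark 3.1.** The displays (3.25)–(3.26) that accompany the algorithm in [10] do not repeat the conditions (K1) on the multipliers. The convergence proof there uses these conditions, so we regard them as part of the algorithm. The next example shows that they cannot be omitted.

**Example 3.1.** Let $X=[-2,2]$, $Y=\{0\}$, $f(x,y)=|x|$ and $g_1(x,y)=x-1$. Then (A1) holds, $\bar x=0$ and $\rho=0$. The data $d_0=(-1,0)$, $d_1=(1,0)$, $\lambda_0=\lambda_1=1$ satisfy (K2) and (K3), but $\lambda_1g_1(0,0)\neq0$. The resulting cuts $-x\le\theta$ and $x\le1$ admit $(x,y,\theta)=(1,0,-1)$. With these cuts the algorithm below would return to $y=0$ forever.

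### 3.2. The algorithm

The algorithm generates the blocks one at a time. After visiting $y_1,\dots,y_k$, it has the upper bound $UBD^k:=\min_{j\le k}v(y_j)$, possibly $+\infty$, and the relaxed master program

$$
MP^k\quad\begin{cases}\text{minimize}&\theta\\ \text{subject to}&\theta<UBD^k,\\ &(x,y,\theta)\text{ satisfies the blocks chosen at }y_1,\dots,y_k,\\ &x\in X,\ y\in Y.\end{cases}\tag{3.3}
$$

**Algorithm 1 (Outer approximation).** Choose $y_1\in Y$. For $k=1,2,\dots$:

1. Find any solution $x_k$ of the subproblem at $y_k$.
2. Choose any KKT data at $(x_k,y_k)$ and form the block (3.1).
3. If $MP^k$ is infeasible, stop. Otherwise let $y_{k+1}$ be the $y$-component of any feasible point of $MP^k$.

The algorithm of [10] is the case in which Step 3 takes an optimal point. Allowing any feasible point also covers the iterations before the first objective cut, when $MP^k$ may be unbounded. The next theorem therefore contains [10, Theorem 3.6].

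**Theorem 3.3.** *Assume (A1) and let $Y$ be finite. Then Algorithm 1 is well defined, and every run stops at some $k\le|Y|$ with $UBD^k=\rho$. If $UBD^k=+\infty$, then (P) is infeasible. Otherwise each $(x_j,y_j)$ with $j\le k$ and $v(y_j)=UBD^k$ solves (P).*

## 4. Conclusions

We have reproved the reformulation and termination theorems of [10] with no added hypothesis and no restriction on the choice of subproblem solutions or KKT data. Two observations account for the simplification. First, the shifts in (2.2) range over the whole $(x,y)$-space although the minimization is over the slice $X\times\{y\}$. The subgradients therefore come with their $y$-components, and nothing has to be extended. Second, feasible and infeasible subproblems differ only in the scalar functions $\varphi_i$, so one construction and one estimate serve for both.

## 5. Appendix: proofs of Theorems 3.1, 3.2 and 3.3

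*Proof of Theorem 3.1.* Apply Proposition 2.2 with $C=X\times\{\bar y\}$ and $\hat z=(\hat x,\bar y)$, where $\hat x$ comes from (A1) or from the choice of $J$. Its hypothesis holds because the only $\varphi_i$ that take the value $+\infty$ belong to constraints, and these have $h_i(\hat z)<0$. So KKT data exist.

Now fix any KKT data. By (K2), $\ell_i\le h_i$ for all $i$, which gives validity. For exactness, let $z=(x,\bar y)\in C$ and suppose that $(z,\theta)$ satisfies (3.1). By (K1) and then (K3),

$$
\sum_i\varphi_i(\ell_i(z))\ \ge\ \sum_i\varphi_i(h_i(\bar z))+\sum_i\lambda_i\langle d_i,z-\bar z\rangle\ \ge\ \mu,\tag{5.1}
$$

where $\mu$ is the optimal value of the subproblem. The terms with $i\ge1$ on the left vanish, since $\ell_i(z)\le0$. If $P^{\bar y}$ is feasible, we obtain $\theta\ge\ell_0(z)\ge\mu=v(\bar y)$. Otherwise we obtain $0\ge\mu>0$, so no such point exists. $\Box$

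*Proof of Theorem 3.2.* A feasible point $(x,y,\theta)$ of (MP) satisfies a block at $y$, so $\theta\ge v(y)\ge\rho$ by exactness. By validity, each feasible point $(x,y)$ of (P) gives the feasible point $(x,y,f(x,y))$ of (MP), with the same objective value. Both assertions follow. $\Box$

*Proof of Theorem 3.3.* Steps 1 and 2 can be carried out by compactness and Theorem 3.1. If $(x,y_j,\theta)$ were feasible for $MP^k$ with $j\le k$, exactness would give $\theta\ge v(y_j)\ge UBD^k$, contrary to (3.3). Hence $y_1,y_2,\dots$ are distinct, and the algorithm stops at some $k\le|Y|$.

For this $k$, no feasible point $(x,y)$ of (P) has $f(x,y)<UBD^k$, since by validity $(x,y,f(x,y))$ would then be feasible for $MP^k$. Thus $\rho\ge UBD^k=\min_{j\le k}v(y_j)\ge\rho$. The last two assertions follow from the definitions of $v$ and $\rho$. $\Box$
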